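# REVERSE CONVEX INTEGER PROBLEMS: RESOLVING SETS OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

We study bounded integer linear programs with one additional reverse convex constraint. For $n$ variables, $m$ inequalities and integer coefficients of absolute value at most $\alpha$, we construct a resolving set of $O_n((m\log\alpha)^{n-1})$ linearizations. It serves all right-hand sides and all convex constraint functions. For fixed $n$ this order is optimal when $m\ge 3n$ and $\alpha$ exceeds a suitable power of $m$, and the implied constant must be doubly exponential in $n$. The construction rests on a sharp separation theorem for vertices of integer hulls.

## 1. Introduction

Our subject is the problem

$$
\begin{aligned}
&\text{minimize } \langle d,x\rangle,\\
&\text{subject to } Ax\le b,\quad x\in\mathbb Z^n,\\
&\qquad\qquad\ \ g(x)\ge 0,
\end{aligned}
\tag{IRP}
$$

where $n\ge2$ and $g:\mathbb R^n\to\mathbb R$ is convex. The matrix $A$, with rows $a^1,\dots,a^m$, and the vectors $b$ and $d\neq0$ are integral. The entries of $A$ and $d$ are at most $\alpha\ge2$ in absolute value. We assume throughout that $Ax\le0$ implies $x=0$, so the polyhedron is bounded.

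The method of Strekalovsky and Tseveendorj [17, 19] treats reverse convex problems by linearizing $g$ at finitely many points of its level set and solving the resulting subproblems. The points form a *resolving set* if these subproblems detect every nonoptimal feasible point. For the continuous problem with quadratic $g$, Tseveendorj [19] proposes the $m+1$ points whose gradients point along $a^1,\dots,a^m,d$. This choice is explicit and does not involve $b$. The same paper notes that the method has been applied to integer problems [9, 13] without a proof that the points used are resolving, and it singles out such proofs as the main difficulty.

The relevant objects in (IRP) are the vertices of integer hulls. For fixed $n$ and one right-hand side, their number is polynomial in the input size [6, 10]. Chirkov's bound is $O_n(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ (see [21]), and the power of the logarithm cannot be lowered [3]. Enumerating these vertices solves (IRP) in polynomial time in fixed dimension; see [12] for several reverse convex constraints. These results do not give one short list of linear objectives that finds the vertices for all right-hand sides.

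A finite list does exist, because the normal fans of all the integer hulls have a common finite refinement [5, 18]; see [8] for a recent parametric description of the hulls. However, this refinement can be exponentially large even in the plane. The integer hull of $\{x_1\le0,\ x_1+\alpha x_2\le\alpha-j\}$ has an edge with normal $(1,j)$ for each $j=1,\dots,\alpha-1$.

The aim of this paper is to determine how large a resolving set must be when it depends on $A$ and $d$ only. With the precise meaning given in Definition 3.1, we prove the following.

1. An explicit set of at most $2^{O(n2^n)}(m\log\alpha)^{n-1}$ directions is resolving. For every right-hand side, every vertex of the integer hull is the unique maximizer of one of them. The same set works for mixed-integer problems with integral right-hand sides (Theorem 4.1).
2. For fixed $n$, $m\ge3n$ and $\alpha$ at least a suitable power of $m$, some data require $\Omega_n((m\log\alpha)^{n-1})$ directions (Theorem 5.1).
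3. For $n\ge3$, some data with $m=n+5$ and $\log\alpha\le2^n$ require $2^{2^{n-3}-1}$ directions (Theorem 5.2). Thus the doubly exponential factor cannot be avoided.

Section 2 contains the separation theorem behind the construction. Section 3 relates resolving sets to global optimality conditions and to an algorithm. The construction is given in Section 4 and the lower bounds in Section 5. The appendix describes the vertices of a whole parametric family of integer hulls in polynomial time, for fixed $n$ and $m$.

We write $\operatorname{co}(S)$ for the convex hull and $e^j$ for the unit vectors. The symbol $\log$ denotes the binary logarithm.

## 2. A necessary and sufficient condition for vertices

Let $s_1=2$ and $s_{k+1}=s_1\cdots s_k+1$ be the Sylvester numbers $2,3,7,43,\dots$. Put

$$
M_k=s_1\cdots s_k,\qquad \varepsilon_n=\frac1{M_n-1}.
\tag{2.1}
$$

Induction gives $\sum_{j\le k}1/s_j=1-1/M_k$ and $2^{2^{k-1}}\le M_k<2^{2^k}$.

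The next two lemmas are known from the theory of lattice simplices (see Remark 2.5). We include their short proofs.

**LEMMA 2.1.** *Let $\lambda_1,\dots,\lambda_l>0$ satisfy $0<1-\sum_j\lambda_j\le\prod_j\lambda_j$. Then there are integers $p_1,\dots,p_l$ with sum $q\ge1$ such that $0\le p_j\le(q+1)\lambda_j$ for all $j$.*

*Proof.* The $l$ linear forms $p_j/\lambda_j-\sum_ip_i$ have determinant $(1-\sum_j\lambda_j)/\prod_j\lambda_j\in(0,1]$. By Minkowski's theorem, some nonzero integer vector $p$ makes all of them at most $1$ in absolute value. Changing its sign if necessary, assume $q=\sum_jp_j\ge0$. Then $(q-1)\lambda_j\le p_j\le(q+1)\lambda_j$. Since $\lambda_j<1$, the case $q=0$ would force $p=0$. □

**LEMMA 2.2.** *Let $\lambda_1\ge\dots\ge\lambda_k>0$ satisfy*

$$
\lambda_1\cdots\lambda_l<1-(\lambda_1+\dots+\lambda_l),\qquad l=1,\dots,k.
\tag{2.2}
$$

*Then $\lambda_1+\dots+\lambda_k<1-1/M_k$.*

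*Proof.* Write $\sigma_j=1/s_j$ and use induction on $k$. Suppose that $\sum_{j\le k}\lambda_j\ge\sum_{j\le k}\sigma_j$. Then (2.2) gives $\prod_{j\le k}\lambda_j<\prod_{j\le k}\sigma_j$.

Let $r$ be the largest index with $\prod_{j=r}^k\lambda_j<\prod_{j=r}^k\sigma_j$. By maximality, $\sum_{j=r}^l\ln(\sigma_j/\lambda_j)>0$ for every $l=r,\dots,k$. The $\lambda_j$ are nonincreasing, so summation by parts yields

$$
\sum_{j=r}^k(\sigma_j-\lambda_j)\ \ge\ \sum_{j=r}^k\lambda_j\ln\frac{\sigma_j}{\lambda_j}\ >\ 0.
$$

The sum $\sum_{j<r}(\sigma_j-\lambda_j)$ is empty or positive by induction. This contradicts the supposition. □

**THEOREM 2.3.** *Let $\Lambda$ be an additive subgroup of $\mathbb R^n$, let $K$ be a convex set containing $0$, and put $S=(K\cap\Lambda)\setminus\{0\}$. Then $0\notin\operatorname{co}(S)$ if and only if*

$$
\operatorname{co}(S)\cap(-\varepsilon_nK)=\emptyset.
\tag{2.3}
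$$

*Proof.* Sufficiency is clear, since $0\in K$. Suppose that $0\notin\operatorname{co}(S)$, but that $-\varepsilon_ny$ lies in a polytope with vertices in $S$ for some $y\in K$.

Take the smallest $\varepsilon\in(0,\varepsilon_n]$ for which $-\varepsilon y$ lies in this polytope. That point is on its boundary in $\mathbb R^n$, so it is a convex combination of $k\le n$ points $z^j\in S$. Dividing by $1+\varepsilon$, we obtain

$$
\lambda_0y+\sum_{j=1}^k\lambda_jz^j=0,\qquad \sum_{j=0}^k\lambda_j=1,\qquad 0<\lambda_0=\frac{\varepsilon}{1+\varepsilon}\le\frac1{M_n},
\tag{2.4}
$$

where we may assume $\lambda_1\ge\dots\ge\lambda_k>0$.

By Lemma 2.2, inequality (2.2) fails for some $l\le k$. Take $p_1,\dots,p_l$ and $q$ from Lemma 2.1, and put $p_j=0$ for $j>l$. The point $u=-\sum_jp_jz^j$ belongs to $\Lambda$. By (2.4),

$$
u=(q+1)\lambda_0y+\sum_{j=1}^k\big((q+1)\lambda_j-p_j\big)z^j.
\tag{2.5}
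$$

These coefficients are nonnegative and add up to $1$, so $u\in K$. Hence $u\in S$ or $u=0$. In both cases, the relation $u+\sum_jp_jz^j=0$ places $0$ in $\operatorname{co}(S)$, a contradiction. □

For a polytope and $\Lambda=\mathbb Z^n$, separating the two sets in (2.3) has a simple meaning. Every vertex of the integer hull is optimal for some objective under which its lead over the other integer points exceeds $\varepsilon_n$ times the integrality gap.

*Example 2.4.* The constant $\varepsilon_n$ is the best possible. Fix $k$, write $M=M_k$, and for $p\in\mathbb R^k$ put

$$
\omega(p)=1-\sum_jp_j,\qquad \varphi_j(p)=s_jp_j+\omega(p),\qquad h=\Big(\frac M{s_1},\dots,\frac M{s_k}\Big).
\tag{2.6}
$$

Then

$$
\sum_j\frac{\varphi_j(p)}{s_j}+\frac{\omega(p)}M=1=\sum_j\frac1{s_j}+\frac1M.
\tag{2.7}
$$

Consequently,

$$
p\in\mathbb Z^k,\quad \omega(p)>0,\quad \varphi_j(p)>0\ \text{ for all } j\quad\Longrightarrow\quad p=0,
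\tag{2.8}
$$

because all these positive integers must equal $1$.

Take $k=n$ and $K=\operatorname{co}\{e^1,\dots,e^n,-\theta h\}$ with $0<\theta<1$. The functions $\omega$ and $\varphi_j$ are nonnegative at each $e^i$ and positive at $-\theta h$. By (2.8), $S=\{e^1,\dots,e^n\}$. The point $h/(M-1)$ belongs both to $\operatorname{co}(S)$ and to $-(\varepsilon_n/\theta)K$.

*Remark 2.5.* The use of Diophantine approximation in this way goes back to Hensley's work [11] on lattice polytopes with interior lattice points. The argument of Lemma 2.1 is that of Pikhurko [15] and Averkov [1]. Lemma 2.2 follows Soundararajan [16]; see also [2]. Example 2.4 is modelled on the simplices of Zaks, Perles and Wills [20]. Theorem 2.3 applies these tools to a vertex of the integer hull of an arbitrary convex set.

## 3. Optimality conditions and an algorithm

From now on $\Lambda=\mathbb Z^{n'}\times\mathbb R^{n-n'}$ with $0\le n'\le n$. Problem (IRP) is the case $n'=n$. For $b\in\mathbb Z^m$ and $\beta\in\mathbb Z$, put

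$$
F(b,\beta)=\{x\in\Lambda\mid Ax\le b,\ \langle d,x\rangle\le\beta\}.
$$

A vector $c\ne0$ defines the linearized problem

$$
\text{maximize } \langle c,x\rangle,\qquad\text{subject to } x\in F(b,\beta).
\tag{3.1}
$$

We say that $c$ *exposes* $x$ if $x$ is the only solution of (3.1).

Working with directions is equivalent to working with points of the level set. If $\{g\le0\}$ is bounded and $g$ takes a negative value, then a maximizer $v$ of $\langle c,\cdot\rangle$ on this set satisfies $g(v)=0$, and a positive multiple of $c$ lies in $\partial g(v)$. For

$$
g(x)=\tfrac12\langle Qx,x\rangle-\gamma,\qquad Q=Q^\top\text{ positive definite},\quad\gamma>0,
\tag{3.2}
$$

this point is $v=(2\gamma/\langle Q^{-1}c,c\rangle)^{1/2}Q^{-1}c$.

*Definition 3.1.* A finite set $C\subset\mathbb R^n\setminus\{0\}$ is *resolving* for $(A,d)$ if the following holds for all integral $b,\beta$ and all convex $g$. Whenever $F(b,\beta)$ contains a point with $g\ge0$, there is $c\in C$ such that every solution $u$ of (3.1) satisfies $g(u)\ge0$.

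This adapts [19, Definition 3.3]. We allow every integral level $\beta$, so no feasible starting point is needed. We also require success for every solution of (3.1), since a solver may return any of them. In [19, Proposition 4.1] a linearized problem can have a whole facet of solutions, and the proof selects a suitable one.

**PROPOSITION 3.2.** *If every vertex of every polytope $\operatorname{co}F(b,\beta)$ is exposed by an element of $C$, then $C$ is resolving. For $\Lambda=\mathbb Z^n$ the converse holds, even if Definition 3.1 is restricted to the functions (3.2) with one fixed $Q$ and arbitrary $\gamma>0$.*

*Proof.* A convex function attains its maximum over a polytope at a vertex. This proves the first assertion.

For the second, let $x$ be a vertex of $\operatorname{co}F$, where $F=F(b,\beta)$ is finite. Choose $t\in\mathbb Z^n\setminus\{0\}$ such that $Qt$ exposes $x$. For a large integer $N$, the point $x+Nt$ is the only maximizer of $\langle Qy,y\rangle$ over

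$$
F+Nt=F(b+NAt,\ \beta+N\langle d,t\rangle).
$$

Choose $\gamma$ so that $g(x+Nt)=0$. The vector $c$ supplied by Definition 3.1 exposes $x+Nt$ in $F+Nt$, and therefore exposes $x$ in $F$. □

**COROLLARY 3.3.** *Let $\Lambda=\mathbb Z^n$, let $C$ be resolving, let $z$ be feasible for (IRP), and put $\beta=\langle d,z\rangle-1$. If $F(b,\beta)$ is empty, then $z$ is a global solution. Otherwise, let $u(c)$ be any solution of (3.1). Then $z$ is a global solution if and only if*

$$
g(u(c))<0\qquad\text{for all }c\in C.
\tag{3.3}
$$

*Proof.* The feasible points better than $z$ are exactly the points of $F(b,\beta)$ with $g\ge0$. □

No smoothness of $g$ and no constraint qualification is needed.

To *test* a level $\beta$, solve (3.1) for all $c\in C$. The test succeeds if one of the returned solutions satisfies $g\ge0$.

ALGORITHM 3.4 (for $\Lambda=\mathbb Z^n$).

*Step 1.* Choose integers $\beta^-<\beta^+$ such that $\beta^-<\langle d,x\rangle\le\beta^+$ whenever $Ax\le b$.

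*Step 2.* Test $\beta^+$. If the test fails, stop: (IRP) is infeasible. Otherwise let $z$ be the point found.

*Step 3.* If $\beta^+-\beta^-=1$, stop and return $z$.

*Step 4.* Test $\beta=\lfloor(\beta^-+\beta^+)/2\rfloor$. On success, replace $z$ by the point found and put $\beta^+:=\beta$. On failure, put $\beta^-:=\beta$. Go to Step 3.

If $C$ is resolving, the optimal value stays in $(\beta^-,\beta^+]$. The algorithm therefore solves (IRP) with at most $1+\lceil\log(\beta^+-\beta^-)\rceil$ tests. For fixed $n$, each problem (3.1) is solvable in polynomial time [14].

*Example 3.5.* The rows and $d$ alone do not suffice, however ties are broken. Take

$$
a^1=(1,-3),\quad a^2=(-3,1),\quad a^3=d=(1,1),\quad b=(0,4,1),
$$

and $g(x)=5x_1^2+6x_1x_2+5x_2^2-9/2$. The point $z=(0,1)$ is feasible, and

$$
F(b,0)=\{(-1,0),\ (0,0),\ (-1,1)\}.
$$

Only $(-1,0)$ satisfies $g\ge0$. It maximizes none of $a^1,a^2,a^3,d$, but it is exposed by $a^1+a^2$.

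## 4. Construction of a resolving set

Put

$$
\Delta=n!\,\alpha^n,\qquad T=4n(M_n-1),\qquad L=\lceil8\log\Delta\rceil.
$$

Let $C(A,d)$ consist of all nonzero vectors

$$
t_02^{k_0}d+\sum_{j=1}^{n-1}t_j2^{k_j}a^{i_j},
\tag{4.1}
$$

where $1\le i_1<\dots<i_{n-1}\le m$, and the integers $t_j,k_j$ satisfy

$$
|t_j|\le8T,\qquad0\le k_j\le L,\qquad\min_jk_j=0.
$$

Thus each multiplier is a floating-point number whose number of significant digits depends only on $n$.

**THEOREM 4.1.** *For every $\Lambda=\mathbb Z^{n'}\times\mathbb R^{n-n'}$ and all integral $b,\beta$, every vertex of $\operatorname{co}F(b,\beta)$ is exposed by an element of $C(A,d)$. Hence $C(A,d)$ is resolving, and*

$$
|C(A,d)|\le\binom m{n-1}(16T+1)^n\,n(L+1)^{n-1}\le2^{O(n2^n)}(m\log\alpha)^{n-1}.
\tag{4.2}
$$

*Proof.* The bound (4.2) follows by counting the choices in (4.1).

Write $a^0=d$, $b_0=\beta$, $F=F(b,\beta)$ and $\varepsilon=\varepsilon_n$. Every minor of the matrix with rows $a^0,\dots,a^m$ is at most $\Delta$ in absolute value. Fix a vertex $x$ of $\operatorname{co}F$, and define

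$$
r_i=\min\{b_i-\langle a^i,x\rangle,\ n\Delta\},\qquad K=\{z\mid\langle a^i,z\rangle\le r_i,\ i=0,\dots,m\}.
$$

The set $K$ is a polytope, and $0\in K\cap\Lambda\subset F-x$. We first show that $K\cap\Lambda$ captures all feasible directions at $x$. We then find a box of objectives exposing $x$, and finally locate a multiple of a vector (4.1) in that box.

*Feasible directions.* We use the standard decomposition from [5]. Let $z\in F-x$. Consider the cone of vectors $y$ such that, for every $i$, the number $\langle a^i,y\rangle$ is zero or has the sign of $\langle a^i,z\rangle$. This cone is pointed. By Cramer's rule, its extreme rays have integral generators $\rho$ with $|\langle a^i,\rho\rangle|\le\Delta$ for all $i$.

Write $z$ as a nonnegative combination of at most $n$ such generators:

$$
z=\sum_j\mu_j\rho^j=\sum_j\lfloor\mu_j\rfloor\rho^j+z'.
$$

The vector $z'$ and each $\rho^j$ with $\mu_j\ge1$ belong to $\Lambda$. Their products with $a^i$ lie between $0$ and $\langle a^i,z\rangle$, and are at most $n\Delta$ in absolute value. Hence all these vectors belong to $K$.

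The set $K\cap\Lambda$ is a finite union of polytopes, one for each value of the integer coordinates. Let $Z$ be the set of their nonzero vertices. We have shown that

$$
\text{every element of }F-x\text{ is a nonnegative combination of }Z.
\tag{4.3}
$$

If $Z$ is empty, then $F=\{x\}$ and there is nothing to prove. Assume that it is not.

The point $x$ is a vertex of the polytope obtained by fixing its integer coordinates. So $x$ and all the $r_i$ have a common denominator at most $\Delta$. A second use of Cramer's rule gives each $z\in Z$ a denominator at most $\Delta^2$. Therefore

$$
\text{every nonzero }r_i\text{ and every nonzero }|\langle a^i,z\rangle|,\ z\in Z,\text{ is at least }\Delta^{-2}.
\tag{4.4}
$$

*A box of objectives.* By Theorem 2.3, the polytopes $\operatorname{co}(Z)$ and $-\varepsilon K$ are disjoint. Choose $c$ whose maximum over $Z$ is smaller than its minimum over $-\varepsilon K$. Linear programming duality, applied to this minimum, gives an index set $B$ of $n$ linearly independent rows and numbers $\eta_i\ge0$ such that

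$$
c=\sum_{i\in B}\eta_ia^i,\qquad\max_{z\in Z}\langle c,z\rangle<-\varepsilon\sum_{i\in B}\eta_ir_i.
$$

Scale $c$ so that this maximum equals $-\varepsilon$. Then $\sum_i\eta_ir_i<1$.

Now replace each $\eta_i$ by $\min\{\eta_i,2\Delta^2\}$. By (4.4), this affects only rows with $r_i=0$. We claim that the modified vector still satisfies

$$
\langle c,z\rangle\le-\varepsilon\qquad\text{for all }z\in Z.
\tag{4.5}
$$

If $z$ is orthogonal to all affected rows, its value has not changed. Otherwise one affected row contributes at most $-2$, by (4.4). The remaining rows together contribute less than $1$. Since $\varepsilon\le1$, the claim follows.

For $i\in B$, put $w_i=\max\{r_i,1/(2\Delta^2)\}$. Use coordinates in the basis $(a^i/w_i)_{i\in B}$, and let $\|\cdot\|$ be the maximum norm in these coordinates. Then $\|c\|=\max_i\eta_iw_i\le1$.

We have $\langle a^i/w_i,z\rangle\le1$ for $z\in Z$. Thus, if each coordinate of $c$ is increased by at most $2/T=\varepsilon/(2n)$, all values on $Z$ remain at most $-\varepsilon/2$. Let $c^*$ be obtained by increasing each coordinate by $1/T$. Then $\|c^*\|\le2$, and (4.3) shows that

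$$
\text{every }c'\text{ with }\|c'-c^*\|\le1/T\text{ exposes }x.
\tag{4.6}
$$

*Rounding.* Let $j\in B$ index a coordinate of $d$ of largest absolute value. If $0\in B$, then $j=0$. The vectors $a^0=d$ and $a^i$, $i\in B\setminus\{j\}$, form a basis. By Cramer's rule and the bounds on $w_i$, their norms lie in $[\Delta^{-4},\Delta^3]$.

Multiply them by powers of two to obtain vectors $f^i=2^{k_i}a^i$ with norms in $(1/2,1]$. Then $|k_i|\le4\log\Delta$.

Write $c^*=\sum_i\xi_if^i$. Only $f^0$ contributes to coordinate $j$, and its norm is attained there. Hence $\|\xi_0f^0\|\le2$. It follows that $|\xi_0|\le4$, and that $|\xi_i|\le8$ for the other indices.

Round each $\xi_i$ to the nearest number $t_i/T$ with $t_i\in\mathbb Z$. Each coordinate is affected by at most two of the vectors $f^i$, so the total error has norm at most $1/T$. By (4.6), the vector $\sum_it_i2^{k_i}a^i$ exposes $x$. Multiplying it by the power of two that makes the smallest exponent zero gives an element of $C(A,d)$. □

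*Remark 4.2.* When $\Lambda=\mathbb Z^n$, real right-hand sides can be rounded down, so Theorem 4.1 covers them too. In the mixed case, integrality of the right-hand sides cannot simply be dropped. For $0<\delta<1$, consider

$$
\{x\in\mathbb Z\times\mathbb R\mid0\le x_1\le2,\ \ 0\le x_2\le1,\ \ x_1-x_2\le2-\delta\}.
$$

Its vertex $(1,0)$ is exposed only by positive multiples of $(t,-1)$ with $0<t<\delta$. No finite set serves all $\delta$.

## 5. Lower bounds on the size of resolving sets

In this section $\Lambda=\mathbb Z^n$. By Proposition 3.2, it suffices to exhibit many vertices, for various right-hand sides, no two of which are exposed by the same vector. The bounds therefore hold already for the quadratic functions (3.2) with any fixed $Q$.

**THEOREM 5.1.** *For every $n\ge2$ there are positive constants $c_n$ and $D_n$ with the following property. If $m\ge3n$ and $\alpha\ge m^{D_n}$, then there are data $(A,d)$ for which every resolving set has at least $c_n(m\log\alpha)^{n-1}$ elements.*

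*Proof.* We first find one lattice that yields about $\log^{n-1}\alpha$ vertices. We then realize it in about $m^{n-1}$ ways using the rows of one matrix.

Let $R$ be a large integer depending only on $n$, and put $N=\lfloor(\log\alpha)/(14n)\rfloor$. By the choice of $D_n$, we may assume that $N$ is large in terms of $n$ and $R$. Choose a prime $P$ between $2^{4nN}$ and $2^{4nN+1}$.

*A random lattice.* Choose $\theta_1,\dots,\theta_{n-1}$ independently and uniformly from $\{0,1/P,\dots,(P-1)/P\}$. The lattice

$$
\Gamma=\{(q\theta_1-y_1,\dots,q\theta_{n-1}-y_{n-1},\,q)\mid y\in\mathbb Z^{n-1},\ q\in\mathbb Z\}
$$

has determinant $1$.

Call $\kappa\in\mathbb R^n$ a *weight* if its coordinates are positive and have product $1$. Call it *$\eta$-good* if no nonzero $z\in\Gamma$ satisfies $\kappa_i|z_i|\le\eta$ for all $i$.

Let $1/R\le\eta<1$, and suppose that $1\le\kappa_i\le2^{3N}$ for $i<n$. A vector violating goodness has, up to sign, $0<q\le\eta/\kappa_n<P$. For each such $q$, the probability that $q\theta_i$ is within $\eta/\kappa_i$ of an integer is at most $2\eta/\kappa_i+1/P\le3\eta/\kappa_i$. Hence

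$$
\Pr(\kappa\text{ is not }\eta\text{-good})\le(3\eta)^n.
\tag{5.1}
$$

Consider the weights $\kappa$ for which every $\log\kappa_i$, $i<n$, is a multiple of $2nR$ in $[N,2N]$. Call such a weight *regular* if it is $(1/12)$-good and every weight $\kappa'$ with

$$
\max_i\kappa_i'/\kappa_i=2^R
\tag{5.2}
$$

is $(1/R)$-good.

All the ratios in (5.2) lie in $[2^{-(n-1)R},2^R]$. So there are $O_n(R^{n-1})$ weights such that every $\kappa'$ in (5.2) is within a factor $2$ of one of them in each coordinate. It is enough that these weights be $(2/R)$-good. By (5.1), the probability that $\kappa$ is not regular is at most $4^{-n}+O_n(1/R)\le1/2$.

Fix $\theta$ for which at least half of the weights considered are regular. There are then $\Omega_n(N^{n-1})$ regular weights.

*One vertex for each regular weight.* Suppose that $\kappa$ is $\eta$-good. By Minkowski's second theorem, the last successive minimum of $\operatorname{diag}(\kappa)\Gamma$ in the maximum norm is at most $\eta^{1-n}$. Every translate of this lattice therefore meets $[0,n\eta^{1-n}]^n$. Thus

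$$
\min\{\langle\kappa,\xi\rangle\mid\xi\in(\Gamma+\tau)\cap\mathbb R^n_+\}\le n^2\eta^{1-n}\qquad\text{for every }\tau.
\tag{5.3}
$$

Let $\kappa$ be regular, and put $E=n^212^{n-1}$ and $\delta=1/(2nE^{n-1})$. The set

$$
\{\xi\ge0\mid\kappa_i\xi_i\le E\text{ for all }i,\ \ \kappa_i\xi_i<\delta\text{ for some }i\}
$$

has volume at most $1/2$. By averaging, some translate $\Gamma+\tau$ misses it.

Let $\xi$ be a vertex of $\operatorname{co}((\Gamma+\tau)\cap\mathbb R^n_+)$ that minimizes $\langle\kappa,\cdot\rangle$. By (5.3) and the choice of $\tau$, we have $\kappa_i\xi_i\ge\delta$ for all $i$.

Let $\mathcal N_\kappa$ be the convex cone of linear functions minimized at $\xi$. It lies in $\mathbb R^n_+$, because $\Gamma$ contains a positive multiple of each unit vector. It contains no weight satisfying (5.2): otherwise (5.3) would give $2^R\delta\le n^2R^{n-1}$, which is false for large $R$.

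Move along a segment from $\kappa$ to any nonzero element of $\mathcal N_\kappa$, normalizing the product of the coordinates to $1$. The maximum in (5.2) starts at $1$ and never reaches $2^R$. Consequently, every nonzero element of $\mathcal N_\kappa$ is a positive multiple of a weight $\kappa'$ with

$$
2^{-(n-1)R}\le\kappa_i'/\kappa_i\le2^R\qquad\text{for all }i.
$$

The cones of distinct regular weights therefore meet only at $0$. Moreover, every nonzero $\nu\in\mathcal N_\kappa$ satisfies

$$
0<\nu_n\le\nu_i\le2^{3N}\nu_j\qquad(i,j<n).
\tag{5.4}
$$

*The matrix.* Put $k=\lfloor(m-2n)/(n-1)\rfloor\ge m/(6n)$ and $H=2kn\,2^{3N}$. Let $d=-e^n$. The rows of $A$ are $\pm e^1,\dots,\pm e^n$ and

$$
P\big(e^i-(\theta_i+tH^i)e^n\big),\qquad1\le i<n,\quad1\le t\le k,
\tag{5.5}
$$

with repetitions added to reach $m$ rows. The entries are integers of absolute value at most $2^{7nN}(4mn)^n\le\alpha$, provided $D_n$ is large enough.

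Fix $t=(t_1,\dots,t_{n-1})\in\{1,\dots,k\}^{n-1}$ and a regular weight $\kappa$, with its translate $\tau$. The affine functions

$$
(\theta_i+t_iH^i)x_n-x_i+\tau_i\quad(i<n),\qquad x_n+\tau_n
\tag{5.6}
$$

map $\mathbb Z^n$ bijectively onto $\Gamma+\tau$. Their nonnegativity is expressed by $n-1$ rows of $A$ and by $d$, and we may round the right-hand sides down. Let $x(t,\kappa)$ be the vertex of the resulting integer hull that corresponds to $\xi$.

This hull is a polyhedron, so its tangent cone at $x(t,\kappa)$ is generated by the directions to finitely many of its integer points. Choose the remaining right-hand sides large enough to keep the vertex and these points feasible.

If $c$ exposes $x(t,\kappa)$ in the bounded set so obtained, then (5.6) shows that

$$
\nu=\Big(c_1,\dots,c_{n-1},\ -c_n-\sum_{i<n}c_i(\theta_i+t_iH^i)\Big)\in\mathcal N_\kappa\setminus\{0\}.
\tag{5.7}
$$

Suppose that $c$ also exposes $x(t',\kappa')$, and put $\bar c=\max_{i<n}c_i$. Comparing the last coordinates in (5.7) and using (5.4), we get

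$$
\Big|\sum_{i<n}c_i(t_i-t_i')H^i\Big|\le\bar c.
$$

If $t\ne t'$ and $i$ is the last index at which they differ, the left side is at least $\bar c\,H^{i-1}(2^{-3N}H-kn)>\bar c$. Hence $t=t'$, and then (5.7) gives $\kappa=\kappa'$.

A resolving set thus needs a separate vector for each of the $\Omega_n((kN)^{n-1})$ pairs $(t,\kappa)$. □

**THEOREM 5.2.** *Let $n\ge3$ and $M=M_{n-2}$. There are data $(A,d)$ with $m=n+5$ and $\alpha=2M^2$ for which every resolving set has at least $M/2\ge2^{2^{n-3}-1}$ elements.*

*Proof.* Use the notation (2.6) with $k=n-2$. For $t=1,\dots,M/2$, let $F_t$ consist of the points $(p,u,y)\in\mathbb Z^k\times\mathbb Z\times\mathbb Z$ satisfying

$$
\begin{gathered}
2M\varphi_j(p)\ge\omega(p)-Mu\quad(j=1,\dots,k),\\
\omega(p)\ge0,\qquad-1\le u\le1,\qquad y\le M,\qquad2y\ge Mu-\omega(p),\\
y\ge t-M(1-u),\qquad y\ge1-t-M(1+u).
\end{gathered}
\tag{5.8}
$$

These are $n+5$ inequalities with coefficients at most $2M^2$ in absolute value. Only their right-hand sides depend on $t$.

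Every real solution has $\omega(p)\le M$. Otherwise all $\varphi_j(p)$ would be positive, contrary to (2.7). The $\varphi_j(p)$ are bounded below, and hence also above by (2.7). So the system is bounded. Take $d=e^1$ and a level $\beta$ large enough to be redundant.

The origin belongs to $F_t$. To see that it is a vertex of $\operatorname{co}F_t$, consider the linear function

$$
\psi(p,u,y)=\frac1{2M}\sum_jp_j+y-\Big(t-\frac12\Big)u.
$$

We check that $\psi$ is positive at every other point of $F_t$.

- If $u=\pm1$, the last line of (5.8) gives $\psi\ge(1-M)/(2M)+1/2>0$.
- If $u=0$ and $\omega(p)=0$, then $y\ge0$ and $\psi\ge1/(2M)$.
- If $u=0$ and $\omega(p)>0$, then all $\varphi_j(p)$ are positive, so $p=0$ by (2.8). Now $2y\ge-1$, and $\psi=y$ is positive unless the point is the origin.

Let $t<t'$. Substitution in (5.8) shows that $F_t$ contains $(-h,1,t)$ and all the points $(e^j,0,0)$, while $F_{t'}$ contains $(0,-1,-t)$. A vector exposing the origin in both sets would be negative on all these points. This is impossible, since

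$$
(-h,1,t)+(0,-1,-t)+\sum_jh_j(e^j,0,0)=0.
$$

Thus each of the $M/2$ values of $t$ requires its own vector. □

In Theorem 5.2 we have $(m\log\alpha)^{n-1}=2^{O(n^2)}$. Together with (4.2), this shows that the best factor in front of $(m\log\alpha)^{n-1}$ is $2^{2^{(1+o(1))n}}$.

*Remark 5.3.* Points of the level set are sometimes generated at random [9]. Both lower bounds survive randomization if the distribution of the directions depends only on $A$, $d$ and $Q$. Each direction serves at most one of the instances constructed above. Hence success with probability $1/2$ on each instance requires an expected number of directions at least half the number of instances.

## 6. Concluding remarks

A resolving set for (IRP) can be written down from the rows of $A$ and the vector $d$, as in [19], provided that combinations of $d$ with $n-1$ rows are admitted. By Theorem 2.3, the multipliers need only a precision determined by the dimension. No lattice computation enters the construction.

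Independence of the right-hand side has a definite price. For fixed $n$, one integer hull has $O_n(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ vertices. Exposing the vertices of all the hulls leaves the power of $\log\alpha$ unchanged, but raises the worst-case power of $m$ to $n-1$.

The lower bounds do not apply to methods that choose their linearizations after seeing $b$. They also leave open the existence of much smaller resolving sets for special classes of matrices.

## Appendix

### Vertices of a parametric family of integer hulls

The lemmas of Section 2 also show that a point which is not a vertex has a certificate whose length depends only on the dimension.

**THEOREM A.1.** *Put $J=(2(n+1)M_n)^{n+1}$, and let $K\subset\mathbb R^n$ be convex. A point $x\in K\cap\mathbb Z^n$ is not an extreme point of $\operatorname{co}(K\cap\mathbb Z^n)$ if and only if it is the average of $J$ points of $K\cap\mathbb Z^n$, with repetitions allowed and not all equal to $x$.*

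*Proof.* Only necessity requires proof. Translate $x$ to $0$. By Carathéodory's theorem, $\sum_{j\le k}\lambda_jz^j=0$ for some nonzero $z^j\in K\cap\mathbb Z^n$, where $k\le n+1$, $\lambda_1\ge\dots\ge\lambda_k>0$ and $\sum_j\lambda_j=1$.

Inequality (2.2) fails at $k$. Let $l$ be the first index at which it fails. Then $\lambda_l+\dots+\lambda_k\ge1/M_n$, trivially if $l=1$ and by Lemma 2.2 otherwise. Hence $\lambda_j\ge1/((n+1)M_n)$ for $j\le l$.

By continuity, there is $\theta\in(0,1]$ such that

$$
\mu:=1-\sum_{j\le l}\theta\lambda_j=\prod_{j\le l}\theta\lambda_j.
$$

If $\theta\le1/2$, the first expression gives $\mu\ge1/2$. Otherwise the second gives $\mu\ge1/J$.

Apply Lemma 2.1 to $\theta\lambda_1,\dots,\theta\lambda_l$. Summing its inequalities gives $q\le(q+1)(1-\mu)$, so $q+1\le J$. Formula (2.5), with $\lambda_0=0$, shows that $u=-\sum_jp_jz^j$ lies in $K\cap\mathbb Z^n$. Take $u$, together with $p_j$ copies of each $z^j$ and $J-q-1$ copies of $0$. □

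**COROLLARY A.2.** *Fix $n$ and $m$. Given $A$ and a rational polytope $W\subset\mathbb R^m$, one can compute in polynomial time a short rational generating function for*

$$
V=\big\{(b,x)\mid b\in W\cap\mathbb Z^m,\ \ x\text{ is a vertex of }\operatorname{co}\{y\in\mathbb Z^n\mid Ay\le b\}\big\}.
$$

*In particular, $|V|$ can be computed in polynomial time.*

*Proof.* Barvinok and Woods [4] compute, in polynomial time, short rational generating functions for linear projections of the integer points of rational polytopes of fixed dimension. They do the same for Boolean combinations of a fixed number of such finite sets, and they compute the cardinalities of these sets.

The integral pairs $(b,x)$ with $b\in W$ and $Ax\le b$ are the integer points of a polytope. By Theorem A.1, such a pair lies outside $V$ exactly when, for some $i\in\{1,\dots,n\}$, there are $y^1,\dots,y^J\in\mathbb Z^n$ with

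$$
Ay^j\le b\ \text{ for all }j,\qquad\sum_jy^j=Jx,\qquad y^1_i\ge x_i+1.
$$

These pairs form a union of $n$ projections from the fixed dimension $m+n+nJ$. Removing them leaves $V$. □
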